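\documentclass[letterpaper,10pt]{amsart}
\usepackage{amssymb,mathrsfs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cont}[1]{\stackrel{#1}{\frown}}
\newcommand{\smcont}[1]{\star_{#1}^{#1-1}}
\newcommand{\poi}{\mathbf{1}_{\{\mathfrak{M}=\hat N\}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eqlaw}{\overset{\rm law}{=}}

\begin{document}

\title[Characterization and stability of freeness]{Characterization and
stability of freeness on free chaos spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

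\begin{abstract}
Bourguin and Nourdin proved that two Wigner or free Poisson integrals $F,G$
with fully symmetric kernels are free exactly when $\Cov(F^2,G^2)=0$. We show
that such a pair, of orders $n$ and $m$, is always within
$5\,(nm\Cov(F^2,G^2))^{1/4}$ in $L^2$ of an exactly free pair with the same
marginals, defined on a larger tracial space. In the free Poisson case the
exponent is optimal for all orders, even for unit variances. In the Wigner case
the bound also holds in operator norm, with an additional factor depending on
the orders. These estimates extend to finite families and, with a sum of
squared contraction norms in place of the covariance, to mirror-symmetric
kernels. We also give a necessary and sufficient condition for freeness, in
terms of a conditional expectation, for all mirror-symmetric kernels (bounded
with bounded support in the free Poisson case).
\end{abstract}
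\maketitle

\section{Introduction}

Independence takes a remarkably simple form on Wiener chaos. By a theorem of
\"Ust\"unel and Zakai \cite{UZ}, two multiple Wiener-It\^o integrals are
independent precisely when the first contraction of their kernels vanishes.
Rosi\'nski and Samorodnitsky \cite{RS} observed that this amounts to their
squares being uncorrelated. This criterion was recently shown to be stable.

\begin{theorem}[Bourguin, Tudor and Zurcher \cite{BTZ}, 2026]\label{thm:BTZ}
Let $F,G$ be multiple Wiener-It\^o integrals of orders $n,m$. The quadratic
Wasserstein distance between the law of $(F,G)$ and the product of its
marginals is at most $C_{n,m}\Cov(F^2,G^2)^{1/4}$.
\end{theorem}

In free probability, one integrates instead against a free Brownian motion $S$
or a compensated free Poisson process $\hat N$. The exact criterion then reads
as follows (the notation is recalled in Section \ref{sec:prelim}).

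\begin{theorem}[Bourguin and Nourdin \cite{BN}, 2020]\label{thm:BN}
Let $f\in L^2(\R_+^n)$ and $g\in L^2(\R_+^m)$ be fully symmetric. Freeness of
$I_n^S(f)$ and $I_m^S(g)$ is equivalent to $f\cont{1}g=0$, and freeness of
$I_n^{\hat N}(f)$ and $I_m^{\hat N}(g)$ is equivalent to $f\star_1^0g=0$. In
both cases it is also equivalent to the squares being uncorrelated.
\end{theorem}

This theorem leaves two questions open. First, a free multiple integral is
self-adjoint as soon as its kernel is mirror-symmetric, and kernels cannot be
symmetrized. For mirror-symmetric kernels, \cite{BN} shows that the criterion
fails and gives only a sufficient condition. Second, the theorem does not say
whether integrals with small contractions are close to free variables. Its
asymptotic version in \cite{BN} concerns mixed moments and has no rate. For two
or more non-commuting variables, convergence of moments is strictly weaker than
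convergence in the Wasserstein distance of Biane and Voiculescu \cite{BV}, even
under a uniform norm bound (see \cite{GJNS}).

Several related quantitative results are available.

In \cite{Ceb} and \cite{Diez}, the free Wasserstein distance from Wigner
integrals to a semicircular variable or family is bounded in terms of fourth
moments, which quantifies the main theorem of \cite{KNPS}. The target there is
always semicircular.

In \cite{Dav}, almost free finite-dimensional subalgebras of a II$_1$ factor
are perturbed so as to satisfy the freeness relations up to a prescribed finite
order.

In \cite{Vec}, the exponent of Theorem \ref{thm:BTZ} is improved for
unit-variance Wiener-It\^o integrals of fixed orders.

We address both questions by means of a single tri-integral built from
contractions. Our first result (Theorem \ref{thm:char}) characterizes freeness
for all mirror-symmetric kernels, assumed bounded with bounded support in the
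free Poisson case. The condition involves a conditional expectation, and is not
a finite list of vanishing contractions. It does detect free pairs that the
sufficient condition of \cite{BN} misses.

Our main result (Theorem \ref{thm:main}) is a stable form of Theorem
\ref{thm:BN}. For two integrals $F,G$ of orders $n,m$ with symmetric kernels,
it provides \emph{free} variables $F',G'$ on a larger tracial space, with the
same laws as $F$ and $G$, such that
\begin{equation}\label{eq:intro}
\max\big(\norm{F-F'}_2,\norm{G-G'}_2\big)\le 5\,\big(nm\Cov(F^2,G^2)\big)^{1/4}.
\end{equation}
The substantial half of Theorem \ref{thm:BN} is the case where the right-hand
side vanishes. Theorem \ref{thm:main} covers any finite number of integrals,
and mirror-symmetric kernels once the covariance is replaced by a larger sum of
squared contraction norms. On the free Poisson space, the exponent $1/4$ is
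optimal for all $n,m$, even for unit variances. On the Wigner space, the
estimate holds in \emph{operator norm} with an additional factor depending on
the orders. For symmetric kernels of fixed orders and bounded norms,
asymptotic freeness of Wigner integrals therefore automatically extends to
norms and spectra (Theorem \ref{thm:asym}).

The proofs borrow several ideas. The liberation gradient, its vanishing as a
test of freeness, and conjugation by free unitaries come from Voiculescu
\cite{V6}, as does the exponentiation of trace-preserving derivations
\cite{Vcyc}. Liberation derivations and an auxiliary semicircular variable are
used for a different purpose in \cite{Shl}. Couplings are glued by amalgamation
as in \cite{BV}, and bounding a transport cost by a conditional velocity is a
classical device (see \cite[Chapter 8]{AGS} and \cite{Vec}). What is specific
to this paper is an exact formula for the liberation gradient of regularized
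multiple integrals (Proposition \ref{prop:key}), and a rotation which converts
it into a small velocity (Lemma \ref{lem:step}).

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:char} contains
the characterization of freeness, and Section \ref{sec:stab} the stability
theorem and its optimality. Section \ref{sec:asym} treats asymptotic freeness.
Three technical lemmas are proved in Section \ref{sec:aux}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Elements of free probability}
We refer to \cite{NS} and \cite{VDN} for background. All algebras are von
Neumann algebras with a faithful normal tracial state, always denoted by
$\varphi$, and all embeddings preserve the trace. An \emph{extension} of an
algebra is a larger algebra of this kind. We write $\norm{\cdot}_2$ for the
$L^2$ norm, $\norm{\cdot}_\infty$ for the operator norm, and
$\Cov(x,y)=\varphi(xy)-\varphi(x)\varphi(y)$. The conditional expectation
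$E_{\mathscr C}$ onto a subalgebra $\mathscr C$ contracts both norms. For
unbounded self-adjoint elements of $L^2$, laws and freeness are defined through
the spectral projections.

Two tuples of bounded self-adjoint variables with the same joint law generate
isomorphic algebras. We also use the following two standard facts.

\smallskip\noindent\emph{Amalgamation.} Let $\mathscr C\subset\mathscr B$ and let
$\iota\colon\mathscr C\to\mathscr M$ be an embedding. The amalgamated free
product is an extension $\mathscr M'$ of $\mathscr M$, equipped with an
embedding $\pi\colon\mathscr B\to\mathscr M'$ such that
\begin{equation}\label{eq:amalg}
\pi|_{\mathscr C}=\iota,\qquad E_{\mathscr M}\circ\pi=\iota\circ E_{\mathscr C}.
\end{equation}

\smallskip\noindent\emph{Semicircular Wick rule.} Take free standard
semicircular variables, free from an algebra $\mathscr D$, and a word in these
variables and in elements of $\mathscr D$. Its trace is a sum over the
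non-crossing pairings that join equal semicircular letters. A pairing
contributes the product, over the regions it delimits, of the trace of the
product of the elements of $\mathscr D$ in that region. In particular, if $x$
is one of the semicircular variables and $W$ is such a word, then
\begin{equation}\label{eq:SD}
\varphi(xW)=\sum_{W=W_1xW_2}\varphi(W_1)\varphi(W_2).
\end{equation}

\subsection{Free multiple integrals}
Let $\mathfrak M$ be either $S$ or $\hat N$, let $\mathscr A$ be the algebra it
generates, and let $I_n=I_n^{\mathfrak M}\colon L^2(\R_+^n)\to L^2(\mathscr A)$
be the multiple integral of \cite{BS} or \cite{BP}. These maps are isometries
with orthogonal ranges, and we often omit the index $n$. One has
$I_n(f)^*=I_n(f^*)$, where $f^*(t_1,\dots,t_n)=\overline{f(t_n,\dots,t_1)}$.

A kernel is \emph{mirror-symmetric} if $f=f^*$, and \emph{symmetric} if it is
real and invariant under all permutations of its variables. A \emph{step
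kernel} is a linear combination of indicators of bounded boxes. When
$\mathfrak M=\hat N$, we call a kernel \emph{regular} if it is bounded with
bounded support. When $\mathfrak M=S$, every square-integrable kernel is called
regular. Regular kernels have bounded integrals.

For kernels $f,g$ of orders $n,m$ and $1\le p\le n\wedge m$, set
\begin{align*}
(f\cont{p}g)(x,y)&=\int f(x,v_1,\dots,v_p)\,g(v_p,\dots,v_1,y)\,dv_1\cdots dv_p,\\
(f\smcont{p}g)(x,v_1,y)&=\int f(x,v_1,\dots,v_p)\,g(v_p,\dots,v_1,y)\,dv_2\cdots dv_p.
\end{align*}
For regular kernels, the product formula of \cite{BS,BP} is
\begin{equation}\label{eq:product}
I(f)I(g)=I(f\otimes g)+\sum_{p=1}^{n\wedge m}
\Big(I(f\cont{p}g)+\poi\, I(f\smcont{p}g)\Big).
\end{equation}
Iterating it gives the diagram formula for step kernels (see
\cite{KNPS,BP,Bou,Ans}):
\begin{equation}\label{eq:diagram}
\varphi\big(I(f_1)\cdots I(f_r)\big)=\sum_\sigma\int_\sigma f_1\otimes\cdots\otimes f_r .
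\end{equation}
Here $\sigma$ runs over the \emph{admissible} partitions of the variables.
These are the non-crossing partitions without singletons in which no block
contains two variables of the same factor; when $\mathfrak M=S$ they must also
be pairings. The symbol $\int_\sigma$ means that the variables in each block
are identified and then integrated.

On the Wigner space we have the inequality (see \cite{BS})
\begin{equation}\label{eq:haag}
\norm{I_n^S(f)}_\infty\le(n+1)\norm{f}_2 .
\end{equation}
If $F=I_n(f)$ and $G=I_m(g)$ have regular mirror-symmetric kernels, then
$\varphi(F^2G^2)=\norm{FG}_2^2$, and \eqref{eq:product} gives, as in \cite{BN},
\begin{equation}\label{eq:cov}
\Cov(F^2,G^2)=\sum_{p=1}^{n\wedge m}
\Big(\norm{f\cont{p}g}_2^2+\poi\norm{f\smcont{p}g}_2^2\Big).
\end{equation}
For non-regular free Poisson kernels, $\Cov(F^2,G^2)$ stands for the right-hand
side, which may be infinite.

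\subsection{Shifted contractions and tri-integrals}
Let $f^{[k]}$ be the kernel $f$ with its last $k$ variables moved to the front,
and $g_{[l]}$ the kernel $g$ with its first $l$ variables moved to the end.
Thus $(f'\otimes f'')^{[k]}=f''\otimes f'$ if $f''$ has order $k$, and
$(g'\otimes g'')_{[l]}=g''\otimes g'$ if $g'$ has order $l$.

\begin{definition}
Let $f,g$ have orders $n,m\ge1$. With sums running over $0\le k<n$, $0\le l<m$
and $1\le p\le(n-k)\wedge(m-l)$, set
\[
\Delta(f,g)=\sum_{k,l,p}\Big(\norm{f^{[k]}\cont{p}g_{[l]}}_2^2
+\poi\norm{f^{[k]}\smcont{p}g_{[l]}}_2^2\Big).
\]
When this is finite, write $r=n+m-k-l-2p$ and define an element of
$L^2(\mathscr A)^{\otimes3}$ by
\begin{multline*}
\Xi(f,g)=\sum_{k,l,p}\Big([I_k\otimes I_r\otimes I_l]\big(f^{[k]}\cont{p}g_{[l]}\big)\\
+\poi\,[I_k\otimes I_{r+1}\otimes I_l]\big(f^{[k]}\smcont{p}g_{[l]}\big)\Big).
\end{multline*}
\end{definition}

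The quantity $\Delta(f,g)$ is finite for regular kernels. The terms of
$\Xi(f,g)$ have distinct triples of orders, so that
\begin{equation}\label{eq:xinorm}
\norm{\Xi(f,g)}_2^2=\Delta(f,g).
\end{equation}
Shifts leave symmetric kernels unchanged. Hence, for symmetric $f$ and $g$,
\begin{equation}\label{eq:compare}
\Cov(F^2,G^2)\le\Delta(f,g)\le nm\Cov(F^2,G^2).
\end{equation}
If $f$ and $g$ are tensor products of step functions of one variable,
\eqref{eq:product} shows that
\begin{equation}\label{eq:xielem}
\Xi(f,g)=\sum I(f'')\otimes\big(I(f')I(g'')-I(f'\otimes g'')\big)\otimes I(g').
\end{equation}
The sum is over the splittings $f=f'\otimes f''$ and $g=g'\otimes g''$ in which
$f'$ and $g''$ are non-empty, and the integral of an empty tensor is $1$.

\section{Characterization of freeness}\label{sec:char}

\subsection{Characterization in terms of tri-integrals}
Let $d\ge2$ and let $F_a=I_{n_a}(f_a)$, $1\le a\le d$, have regular
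mirror-symmetric kernels of orders $n_a\ge1$. Let $\mathscr B$ be generated by
$\mathscr A$ and by free standard semicircular variables
$s_1,\dots,s_d,z_1,\dots,z_d$ that are free from $\mathscr A$. For two distinct
variables $x,y$ in this list, put
\[
(A\otimes B\otimes C)[x,y]=AxByC .
\]
By the Wick rule, this extends to an isometry
$L^2(\mathscr A)^{\otimes3}\to L^2(\mathscr B)$, and different ordered pairs
$(x,y)$ give orthogonal ranges. Fix $\alpha>0$ and define
\begin{equation}\label{eq:defs}
X_a=F_a+\alpha s_a,\qquad
\Theta_a=\sum_{b\ne a}\Xi(f_a,f_b)[s_a,s_b],\qquad
J_a=\frac{\Theta_a-\Theta_a^*}{\alpha^2}.
\end{equation}

\begin{theorem}\label{thm:char}
Let $f_1,\dots,f_d$ be regular mirror-symmetric kernels, let $\alpha>0$, and
let $\mathscr X$ be the von Neumann algebra generated by $X_1,\dots,X_d$. Then
$F_1,\dots,F_d$ are free if and only if $E_{\mathscr X}(\Theta_a)$ is
self-adjoint for every $a$.
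\end{theorem}

The theorem follows from an exact identity. For a monomial $P$ in the letters
$X_1,\dots,X_d,z_1,\dots,z_d$, set
\[
L_a(P)=\sum_{P=P_1X_aP_2}
\big(\varphi(P_1X_a)\varphi(P_2)-\varphi(P_1)\varphi(X_aP_2)\big),
\]
and extend $L_a$ linearly to formal polynomials.

\begin{proposition}\label{prop:key}
For regular mirror-symmetric kernels, $L_a(P)=\varphi(J_aP)$ for every $a$ and
every polynomial $P$ in $X_1,\dots,X_d,z_1,\dots,z_d$.
\end{proposition}

In the language of \cite{V6}, $E_{\mathscr X}(J_a)$ is thus the liberation
gradient of $X_a$ with respect to the other $X_b$, up to the sign convention.

\begin{proof}
By Lemma \ref{lem:approx}, it is enough to treat step kernels. Let $P$ be a
monomial.

\emph{Step 1: reduction to outer blocks.} Replace each $X_b$ by
$F_b+\alpha s_b$, write each kernel as a sum of elementary tensors, and expand.
In each resulting word, let an integral of order $n$ occupy $n$ consecutive
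points and a semicircular letter one point. Number the points $1,\dots,\nu$.

By the Wick rule and \eqref{eq:diagram}, the trace of the word is a sum of
weights over admissible partitions $\sigma$, where we now require in addition
that each semicircular letter be paired with an equal letter. The weights are
multiplicative over blocks.

Put $\chi(j)=1$ if the point $j$ comes from a letter $X_a$, and $\chi(j)=0$
otherwise. Given $\sigma$ and $0\le j\le\nu$, put $c(j)=1$ if no block meets
both $\{1,\dots,j\}$ and $\{j+1,\dots,\nu\}$, and $c(j)=0$ otherwise. Call a
block \emph{outer} if it is not nested inside another one. For $1\le j\le\nu$,
we have $c(j)=1$ exactly when $j$ is the last point of an outer block, and
$c(j-1)=1$ exactly when $j$ is the first point of an outer block. Therefore
\begin{equation}\label{eq:telescope}
\sum_{j=1}^\nu\chi(j)\big(c(j)-c(j-1)\big)
=\sum_{\beta\text{ outer}}\big(\chi(\max\beta)-\chi(\min\beta)\big).
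\end{equation}
Multiply by the weight of $\sigma$, and sum over $\sigma$ and over all words in
the expansion. The left-hand side telescopes within each letter $X_a$, and
gives $L_a(P)$. On the right-hand side, pairs of semicircular letters
contribute nothing. Hence
\begin{equation}\label{eq:T}
L_a(P)=\sum_{b\ne a}(T_{ba}-T_{ab}),
\end{equation}
where $T_{ba}$ is the total weight of the pairs $(\sigma,\beta)$ such that
$\beta$ is an outer block of $\sigma$ starting in a factor $F_b$ and ending in
a factor $F_a$.

\emph{Step 2: computation of $T_{ba}$.} Fix these two factors, so that
$P=P_1X_bP_2X_aP_3$, and let $g$ and $f$ be the elementary tensors chosen in
$f_b$ and $f_a$. Fixing the end points of $\beta$ amounts to choosing
splittings $g=g'\otimes g''$ and $f=f'\otimes f''$, with $\min\beta$ the first
point of $g''$ and $\max\beta$ the last point of $f'$. Since $\beta$ is outer,
the corresponding weight is
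\[
\varphi\big(P_1I(g')\big)\cdot w\cdot\varphi\big(I(f'')P_3\big).
\]
Here $w$ is the weight of the admissible partitions for $I(g'')P_2I(f')$ that
join the first point to the last. After a cyclic rotation, these become the
admissible partitions for $P_2I(f')I(g'')$ that join the last point of $f'$ to
the first point of $g''$.

These two points are joined as soon as some block meets both $f'$ and $g''$.
Indeed, choose $j$ in $f'$ and $j'$ in $g''$ in a common block, with $j'-j$
minimal. A point strictly between them would belong to another block, confined
between $j$ and $j'$. By admissibility, that block would meet both $f'$ and
$g''$, contradicting minimality.

The partitions in which no block meets both $f'$ and $g''$ are exactly the
admissible partitions for $P_2I(f'\otimes g'')$. Thus
\[
w=\varphi\Big(P_2\big(I(f')I(g'')-I(f'\otimes g'')\big)\Big).
\]
Writing $\Xi(f_a,f_b)=\sum A\otimes B\otimes C$ as a finite sum, we obtain from
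\eqref{eq:xielem}
\[
T_{ba}=\sum\ \sum_{P=P_1X_bP_2X_aP_3}\varphi(P_1C)\,\varphi(P_2B)\,\varphi(P_3A).
\]

\emph{Step 3: integration by parts.} Let $A,B,C\in\mathscr A$. Applying
\eqref{eq:SD} to $s_a$ and then to $s_b$ gives
\begin{align}
\varphi(PAs_aBs_bC)&=\alpha\sum_{P=P'X_aP_3}\varphi(Bs_bCP')\,\varphi(P_3A)\notag\\
&=\alpha^2\sum_{P=P_1X_bP_2X_aP_3}\varphi(P_1C)\,\varphi(P_2B)\,\varphi(P_3A).
\label{eq:ibp}
\end{align}
Hence $T_{ba}=\alpha^{-2}\varphi\big(P\,\Xi(f_a,f_b)[s_a,s_b]\big)$, and the
same holds with $a$ and $b$ exchanged. Finally, \eqref{eq:xielem} shows that
$(\Xi(f,g)[x,y])^*=\Xi(g^*,f^*)[y,x]$. By mirror symmetry, \eqref{eq:T} becomes
$L_a(P)=\varphi(J_aP)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
By additivity of free cumulants, the families $(F_a)$ and $(X_a)$ have the same
mixed free cumulants. So $(F_a)$ is free if and only if $(X_a)$ is, that is, if
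and only if each $X_a$ is free from the algebra generated by the others. By
Proposition \ref{prop:key}, $E_{\mathscr X}(\Theta_a)$ is self-adjoint if and
only if $L_a$ vanishes on all polynomials in $X_1,\dots,X_d$. We recall from
\cite{V6} why these two properties of $X_a$ are equivalent.

Call a non-empty product \emph{alternating} if its factors are centered and
are, in turn, polynomials in $X_a$ and polynomials in the other variables. Such
products span all polynomials modulo constants. For an alternating product $P$,
telescoping shows that $L_a(P)$ is a signed sum of terms
$\varphi(P')\varphi(P'')$, where $P=P'P''$ is cut just before or just after a
factor in $X_a$. Under freeness, all these terms vanish.

Conversely, assume that $L_a=0$, and that alternating products shorter than $P$
have trace zero. If $P$ has even length, we may assume by traciality that it
starts with a polynomial in $X_a$, and then $0=L_a(P)=-\varphi(P)$. If $P$ has
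odd length at least three, merge its last and first factors and center the
result. This expresses $\varphi(P)$ through shorter alternating products. By
induction, every alternating product has trace zero.
\end{proof}

\subsection{Comparison with contraction conditions}
The sufficient condition of \cite[Section 3.1]{BN} asks that the first
contraction of $f$ and $g$ vanish after arbitrary permutations of their
variables. By \cite[Section 6]{BN}, this is equivalent to $\Delta(f,g)=0$. It
is therefore the case $\Theta_1=\Theta_2=0$ of Theorem \ref{thm:char}. For
symmetric kernels, \eqref{eq:compare} shows that every free pair is of this
type, and one recovers Theorem \ref{thm:BN}. In general, the conditional
expectation cannot be omitted.

\begin{example}
Let $\mathfrak M=S$, let $e_1,e_2$ be real and orthonormal, and take
$f_1=e_1\otimes e_2\otimes e_1$ and $f_2=e_2$. With $x=I_1(e_1)$, we find
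$\Xi(f_1,f_2)=x\otimes x\otimes1$, so that $\Delta(f_1,f_2)=1$ and
$\Theta_1=\Theta_2^*=xs_1xs_2$.

Let $P$ be a monomial in $X_1,X_2$. By \eqref{eq:ibp}, each term of
$\varphi(P\Theta_1)$ contains a factor $\varphi(P_3x)$. This factor vanishes,
because the automorphism induced by $e_1\mapsto-e_1$ fixes $X_1$ and $X_2$.
Hence $E_{\mathscr X}(\Theta_1)=0$, and $F_1,F_2$ are free. The freeness of
this particular pair also follows from \cite{NS96}.
\end{example}

\section{Stability of freeness}\label{sec:stab}

\subsection{Stability in terms of contractions and covariances}
We now state the main result. No regularity is assumed.

\begin{theorem}\label{thm:main}
Let $d\ge2$, let $f_a\in L^2(\R_+^{n_a})$, $1\le a\le d$, be mirror-symmetric
kernels of orders $n_a\ge1$, and let $F_a=I_{n_a}^{\mathfrak M}(f_a)$. Assume
that
\[
\Delta=\max_a\sum_{b\ne a}\Delta(f_a,f_b)
\]
is finite, which is automatic if $\mathfrak M=S$. Then there are an extension
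$\mathscr M$ of $\mathscr A$ and free self-adjoint variables
$F_1',\dots,F_d'\in L^2(\mathscr M)$, each $F_a'$ having the law of $F_a$, such
that the following holds for every $a$.
\begin{enumerate}[(i)]
\item $\norm{F_a-F_a'}_2\le5\,\Delta^{1/4}$.
\item If $\mathfrak M=S$ and $n=\max_b n_b$, then
$\norm{F_a-F_a'}_\infty\le4(2n+1)^{3/2}\Delta^{1/4}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sym}
If the kernels are symmetric, Theorem \ref{thm:main} holds with $\Delta$
replaced by
\[
\max_a\sum_{b\ne a}n_an_b\Cov(F_a^2,F_b^2).
\]
In particular, \eqref{eq:intro} holds, and finitely many integrals with
symmetric kernels and pairwise uncorrelated squares are jointly free.
\end{corollary}

\begin{proof}
This follows from Theorem \ref{thm:main} and \eqref{eq:compare}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We conjugate the variables $X_a$, one after the other, by $e^{i\theta z_a}$,
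until they become free. This motion has a large velocity. However, only the
conditional expectation of the velocity given the current variables has to be
paid for (Lemma \ref{lem:glue}). We make that conditional expectation small by
rotating $z_a$ and $s_a$ into each other.

In the next two lemmas, the kernels are mirror-symmetric step kernels and the
notation is that of \eqref{eq:defs}. Fix an index $a$ and real numbers
$\theta_b$, $b\ne a$, and set
\begin{gather*}
z=z_a,\quad s=s_a,\quad J=J_a,\quad u_\theta=e^{i\theta z},\quad
X(\theta)=u_\theta X_au_\theta^*,\\
Y=\big(e^{i\theta_bz_b}X_be^{-i\theta_bz_b}\big)_{b\ne a}.
\end{gather*}
Let $E_\theta$ be the conditional expectation onto the algebra generated by
$X(\theta)$ and $Y$.

\begin{lemma}\label{lem:drift}
The skew-adjoint element $K_\theta=iz-\int_0^\theta u_tJu_t^*\,dt$ satisfies
$E_\theta(K_\theta)=0$.
\end{lemma}

\begin{proof}
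Let $P$ be a monomial in $X(\theta)$ and $Y$, and set
\[
\Phi(t)=\sum_{P=P_1X(\theta)P_2}
\Big(\varphi\big(P_1X(\theta)u_t\big)\varphi(u_t^*P_2)
-\varphi(P_1u_t)\varphi\big(u_t^*X(\theta)P_2\big)\Big).
\]
Both \eqref{eq:SD} and Proposition \ref{prop:key} apply to words containing
exponentials of the $z_b$, by expanding them in norm-convergent series.

Let $\partial W=\sum_{W=W_1zW_2}W_1\otimes W_2$ be the derivation appearing in
\eqref{eq:SD}. We have
\[
\partial u_\theta=i\int_0^\theta u_t\otimes u_{\theta-t}\,dt,\qquad
\partial u_\theta^*=-i\int_0^\theta u_{t-\theta}\otimes u_{-t}\,dt,
\]
and therefore
\[
\partial X(\theta)=i\int_0^\theta
\big(u_t\otimes u_t^*X(\theta)-X(\theta)u_t\otimes u_t^*\big)\,dt .
\]
Since $Y$ does not involve $z$, \eqref{eq:SD} gives
$\varphi(izP)=\int_0^\theta\Phi(t)\,dt$.

On the other hand, by the definition of $L_a$ and traciality,
\begin{align*}
L_a(u_t^*Pu_t)&=\sum_{P=P_1X(\theta)P_2}
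\Big(\varphi(u_t^*P_1u_\theta X_a)\,\varphi(u_\theta^*P_2u_t)\\
&\hspace{8em}-\varphi(u_t^*P_1u_\theta)\,\varphi(X_au_\theta^*P_2u_t)\Big)
=\Phi(\theta-t).
\end{align*}
By Proposition \ref{prop:key}, the left-hand side equals
$\varphi(u_tJu_t^*P)$. Integrating over $t\in[0,\theta]$ yields
$\varphi(K_\theta P)=0$.
\end{proof}

Write $\Theta_a=\sum As_aBs_bC$ as a finite sum, over $b\ne a$ and over the
terms $A\otimes B\otimes C$ of $\Xi(f_a,f_b)$. Define
\[
\Psi_a=\sum Bs_bCz_aA,\qquad V_a=\frac i\alpha\,(\Psi_a^*-\Psi_a).
\]
A cyclic permutation of tensor factors preserves the norm, and the ordered
pairs $(s_b,z_a)$ and $(z_a,s_b)$ are all distinct. So \eqref{eq:xinorm} gives
\begin{equation}\label{eq:V2}
\norm{V_a}_2^2=\frac2{\alpha^2}\sum_{b\ne a}\Delta(f_a,f_b).
\end{equation}
If $\mathfrak M=S$, we may regard the $s_b$ and $z_b$ as increments of $S$ over
$2d$ additional unit intervals. Then $V_a$ is a sum of Wigner integrals of
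orders at most $2n$. By \eqref{eq:haag} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:Vinf}
\norm{V_a}_\infty\le(2n+1)^{3/2}\norm{V_a}_2 .
\end{equation}

\begin{lemma}\label{lem:step}
Let $v_\theta=[K_\theta,X(\theta)]+u_\theta V_au_\theta^*$. For
$\theta,h\in[0,2]$, there are self-adjoint elements
$\widehat X(\theta,h)\in\mathscr B$ such that
\begin{equation}\label{eq:step}
\big(\widehat X(\theta,h),Y\big)\eqlaw\big(X(\theta+h),Y\big),\qquad
\norm{\widehat X(\theta,h)-X(\theta)-hv_\theta}_\infty\le ch^2,
\end{equation}
with $c$ independent of $\theta$ and $h$. Moreover,
$\norm{E_\theta(v_\theta)}_q\le\norm{V_a}_q$ for $q\in\{2,\infty\}$.
\end{lemma}

\begin{proof}
Let $\mathscr D$ be generated by $\mathscr A$ and the $s_b,z_b$ with $b\ne a$.
It contains $F_a$ and $Y$. Apply Lemma \ref{lem:rot} to the tensor
\[
\frac{i}{\alpha^2}\sum\big(A\otimes Bs_bC-(Bs_bC)^*\otimes A^*\big),
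\]
which has the required symmetry. We obtain self-adjoint elements
\[
z(h)=z+ihJ+O(h^2),\qquad s(h)=s+\frac h\alpha V_a+O(h^2),
\]
whose joint law with $\mathscr D$ is that of $z,s$. Thus
\[
\widehat X(\theta,h)=e^{i(\theta+h)z(h)}\big(F_a+\alpha s(h)\big)e^{-i(\theta+h)z(h)}
\]
has the first property in \eqref{eq:step}. By Duhamel's formula, in operator
norm and uniformly in $\theta\in[0,2]$,
\begin{align*}
e^{i(\theta+h)z(h)}
&=u_\theta+ihzu_\theta-h\int_0^\theta u_tJu_{\theta-t}\,dt+O(h^2)\\
&=(1+hK_\theta)u_\theta+O(h^2).
\end{align*}
This gives the second property. Finally,
$E_\theta([K_\theta,X(\theta)])=[E_\theta(K_\theta),X(\theta)]=0$ by Lemma
\ref{lem:drift}, so that
$E_\theta(v_\theta)=E_\theta(u_\theta V_au_\theta^*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\alpha>0$ with $\alpha^4\ge\Delta$, and let $\eta>0$. Below, $q=2$ if
$\mathfrak M=\hat N$, and $q\in\{2,\infty\}$ if $\mathfrak M=S$. Approximate the
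$f_a$ by step kernels as in Lemma \ref{lem:approx}, and form $X_a$ and $V_a$
from these step kernels. The letter $F_a$ keeps denoting the original integral.
By \eqref{eq:haag} and \eqref{eq:V2}, we can arrange that
\begin{equation}\label{eq:close}
\norm{F_a-X_a}_q\le\alpha\norm{s_a}_q+\eta,\qquad
\norm{V_a}_2\le\sqrt2\,\alpha+\eta .
\end{equation}

\emph{Step 1: a free endpoint.} The function
\[
\theta\mapsto\varphi(e^{i\theta z_a})=\sum_{k\ge0}\frac{(-1)^k\theta^{2k}}{k!\,(k+1)!}
\]
equals $1$ at $\theta=0$. At $\theta=2$ it is smaller than the sum of its first
five terms, which is $-1/45$. It therefore has a zero $T\in(0,2)$. Put
$w_a=e^{iTz_a}$. The variables $w_aX_aw_a^*$ are free. Indeed, an alternating
product of centered polynomials in them is an alternating product of centered
elements of the free algebras $W^*(X_1,\dots,X_d),W^*(z_1),\dots,W^*(z_d)$.

\emph{Step 2: moving the variables.} We construct $Z_1,\dots,Z_d$ in successive
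extensions of $\mathscr B$ so that, for every $a$,
\[
(Z_1,\dots,Z_a,X_{a+1},\dots,X_d)\eqlaw
(w_1X_1w_1^*,\dots,w_aX_aw_a^*,X_{a+1},\dots,X_d).
\]
Given $Z_1,\dots,Z_{a-1}$, use Lemma \ref{lem:step} with $\theta_b=T$ for $b<a$
and $\theta_b=0$ for $b>a$. Lemma \ref{lem:glue} then provides $Z_a$, together
with the bound
\[
\norm{Z_a-X_a}_q\le2\norm{V_a}_q .
\]
By Step 1, the $Z_a$ are free, and $Z_a$ has the law of $X_a$.

\emph{Step 3: restoring the marginals.} Let $\iota_1,\dots,\iota_d$ be the
canonical embeddings of $\mathscr B$ into the free product of $d$ copies of
itself. The family $(\iota_a(X_a))_a$ has the same joint law as $(Z_a)_a$. By
amalgamation, this free product has an embedding $\pi$ into a further extension
such that $\pi\iota_a(X_a)=Z_a$ for all $a$. Embeddings extend isometrically to
$L^2$ and commute with functional calculus. Hence the variables
$F_a'=\pi\iota_a(F_a)$ are free and have the required laws, and
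$\norm{F_a'-Z_a}_q=\norm{F_a-X_a}_q$. It follows that
\[
\norm{F_a-F_a'}_q\le2\norm{F_a-X_a}_q+2\norm{V_a}_q .
\]
For $q=2$, \eqref{eq:close} bounds the right-hand side by
$(2+2\sqrt2)\alpha+4\eta$. For $q=\infty$, \eqref{eq:close} and \eqref{eq:Vinf}
bound it by $(4+2\sqrt2\,\kappa)\alpha+2(1+\kappa)\eta$, where
$\kappa=(2n+1)^{3/2}>5$. When $\eta$ is small, these bounds are at most
$5\alpha$ and $4\kappa\alpha$ respectively.

If $\Delta>0$, the choice $\alpha=\Delta^{1/4}$ ends the proof. If $\Delta=0$,
then $\alpha$ is arbitrary, so $(F_a)$ is arbitrarily close in $L^2$ to free
families. Resolvents at non-real points are bounded and Lipschitz for
$\norm{\cdot}_2$, so the freeness relations between resolvents pass to the
limit. Thus the $F_a$ are free, and we take $F_a'=F_a$.
\end{proof}

\subsection{Optimality of the exponent}
Both sides of \eqref{eq:intro} are homogeneous of degree one in $(F,G)$, so no
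other exponent is possible for unnormalized integrals. On the free Poisson
space, normalizing does not help.

\begin{proposition}\label{prop:sharp}
Let $\mathfrak M=\hat N$ and $n_1,n_2\ge1$. There is $c>0$ with the following
property. One can find unit-variance integrals $F_1,F_2$ of orders $n_1,n_2$,
with symmetric step kernels and $\Cov(F_1^2,F_2^2)$ positive and arbitrarily
small, such that
\[
\norm{F_1-F_1'}_2+\norm{F_2-F_2'}_2\ge c\,\Cov(F_1^2,F_2^2)^{1/4}
\]
for all free self-adjoint $F_1',F_2'$ in the $L^2$ space of any extension of
$\mathscr A$.
\end{proposition}

\begin{proof}
Let $U_j=I_{n_j}(\mathbf 1_{[0,1]}^{\otimes n_j})$. By \eqref{eq:cov},
$\Cov(U_1^2,U_2^2)=2(n_1\wedge n_2)\ne0$. Expanding resolvents at infinity, we
deduce that there are $\zeta_1,\zeta_2$ with imaginary parts at least $1$ such
that
\[
\gamma=\big|\Cov\big((U_1-\zeta_1)^{-1},(U_2-\zeta_2)^{-1}\big)\big|\in(0,1].
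\]
Let $Q_1,Q_2\subset(1,\infty)$ be disjoint intervals of length
$\lambda=\gamma^2/64$, and set
\[
F_j=I_{n_j}(\mathbf 1_{Q_j}^{\otimes n_j})+\varepsilon U_j,\qquad0<\varepsilon\le1 .
\]
Then $\Cov(F_1^2,F_2^2)=2(n_1\wedge n_2)\varepsilon^4$.

By \eqref{eq:product}, the first term of $F_j$ is a polynomial in the increment
of the free Poisson process over $Q_j$, whose law has an atom of mass
$1-\lambda$. This term therefore differs from a real constant $c_j$ by an
operator whose support projection has trace at most $\lambda$. Put
$R_j(x)=((x-c_j)/\varepsilon-\zeta_j)^{-1}$. By the resolvent identity,
$R_j(F_j)-(U_j-\zeta_j)^{-1}$ also has a support projection of trace at most
$\lambda$, and its operator norm is at most $2$. The same identity shows that
$R_j$ is $\varepsilon^{-1}$-Lipschitz for $\norm{\cdot}_2$. Hence
\[
\norm{R_j(F_j')-(U_j-\zeta_j)^{-1}}_2\le2\sqrt\lambda+\varepsilon^{-1}\norm{F_j-F_j'}_2 .
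\]
All these resolvents are contractions, and $\Cov(R_1(F_1'),R_2(F_2'))=0$ by
freeness. Consequently,
\[
\gamma\le4\sqrt\lambda+\varepsilon^{-1}\big(\norm{F_1-F_1'}_2+\norm{F_2-F_2'}_2\big),
\]
and the sum of the two distances is at least $\gamma\varepsilon/2$. The
variance of $F_j$ is $\lambda^{n_j}+\varepsilon^2\in[\lambda^{n_j},2]$, so
normalizing only changes the constants.
\end{proof}

\begin{remark}
We do not know whether the factor $(nm)^{1/4}$ in \eqref{eq:intro} is needed.
Nor do we claim that $1/4$ is the best exponent for unit-variance Wigner
integrals of fixed orders; on Wiener space it is not \cite{Vec}.
\end{remark}

\section{Characterizations of asymptotic freeness}\label{sec:asym}

For symmetric kernels, it is shown in \cite[Section 4]{BN} that a joint limit
in law is free exactly when the covariance of the squares tends to zero. On the
Wigner space, the same condition forces a much stronger form of asymptotic
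freeness, and no convergence of the marginals is needed.

\begin{theorem}\label{thm:asym}
For $k\ge1$, let $F^k=(F^k_1,\dots,F^k_d)$ be Wigner integrals of fixed orders
$n_1,\dots,n_d$, with symmetric kernels and variances bounded in $k$. Let $G^k$
be a free family with the same marginals as $F^k$, and let
$\delta_k=\max_{a\ne b}\Cov((F_a^k)^2,(F_b^k)^2)$. The following are
equivalent.
\begin{enumerate}[(i)]
\item $\varphi(P(F^k))-\varphi(P(G^k))\to0$ for every polynomial $P$.
\item $\delta_k\to0$.
\item The $G^k$ can be realized in extensions of $\mathscr A$ so that
$\max_a\norm{F_a^k-G_a^k}_\infty\to0$.
\end{enumerate}
In this case, for every polynomial $P$ with matrix coefficients,
\[
\norm{P(F^k)}_\infty-\norm{P(G^k)}_\infty=O(\delta_k^{1/4}).
\]
If $P$ is self-adjoint, the Hausdorff distance between the spectra of $P(F^k)$
and $P(G^k)$ is also $O(\delta_k^{1/4})$.
\end{theorem}

\begin{proof}
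Taking $P=x_a^2x_b^2$ shows that (i) implies (ii). Corollary \ref{cor:sym}
gives a realization with $\norm{F_a^k-G_a^k}_\infty=O(\delta_k^{1/4})$, so (ii)
implies (iii). By \eqref{eq:haag}, all the variables lie in a fixed ball for
the operator norm, on which each polynomial is Lipschitz. Thus (iii) implies
(i), and in the above realization
$\norm{P(F^k)-P(G^k)}_\infty=O(\delta_k^{1/4})$. This bounds both the
difference of the norms and, in the self-adjoint case, the distance between the
spectra. As the traces are faithful, the norm and spectrum of $P(G^k)$ do not
depend on the realization.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

It remains to prove the three lemmas used in Sections \ref{sec:char} and
\ref{sec:stab}.

\begin{lemma}\label{lem:approx}
Let $f_1,\dots,f_d$ be mirror-symmetric, with $\Delta(f_a,f_b)<\infty$ for
$a\ne b$. There are mirror-symmetric step kernels $f_a^{(j)}$ such that
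$f_a^{(j)}\to f_a$ and $\Xi(f_a^{(j)},f_b^{(j)})\to\Xi(f_a,f_b)$ in $L^2$ for
all $a\ne b$. If the $f_a$ are regular, one can also require that
$\sup_j\norm{I(f_a^{(j)})}_\infty<\infty$.
\end{lemma}

\begin{proof}
The contractions $\cont{p}$ are continuous on $L^2\times L^2$. Together with
\eqref{eq:haag}, this settles the Wigner case.

Let $\mathfrak M=\hat N$, and suppose first that the kernels are bounded by an
integer $R\ge1$ and supported in cubes $[0,R]^{n_a}$. Their averages over
dyadic cubes are mirror-symmetric step kernels with the same bounds, and they
converge almost everywhere. All contractions then converge in $L^2$ by bounded
convergence. There are at most $4^\nu$ non-crossing partitions of $\nu$ points,
and admissible ones have at most $\nu/2$ blocks. Applying \eqref{eq:diagram} to
even moments thus gives $\norm{I(f_a^{(j)})}_\infty\le R(4\sqrt R)^{n_a}$.

In general, we first restrict $f_a$ to $[0,R]^{n_a}\cap\{|f_a|\le R\}$, which
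preserves mirror symmetry. By the Cauchy-Schwarz inequality in the integrated
variables,
\[
\big\lVert\,|f|^{[k]}\smcont{p}|g|_{[l]}\big\rVert_2^2
\le\big\lVert f^{[k+p-1]}\star_1^0g_{[l+p-1]}\big\rVert_2^2\le\Delta(f,g).
\]
So the star contractions of the truncated kernels converge in $L^2$ as
$R\to\infty$, by dominated convergence. A diagonal choice ends the proof.
\end{proof}

\begin{lemma}\label{lem:rot}
Let $s,z$ be free standard semicircular variables, free from $\mathscr D$. Let
$A_r,B_r$ be finitely many elements of $\mathscr D$ such that
$\sum A_r\otimes B_r=\sum B_r^*\otimes A_r^*$. Then there are self-adjoint
$z(h),s(h)\in W^*(\mathscr D,s,z)$, $h\in[0,2]$, having the same joint law with
$\mathscr D$ as $z,s$, and such that, in operator norm,
\[
z(h)=z+h\sum A_rsB_r+O(h^2),\qquad s(h)=s-h\sum B_rzA_r+O(h^2).
\]
\end{lemma}

\begin{proof}
On the algebra of formal polynomials in $s,z$ with coefficients in
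$\mathscr D$, let $\xi$ be the derivation that vanishes on $\mathscr D$ and
satisfies $\xi(z)=\sum A_rsB_r$ and $\xi(s)=-\sum B_rzA_r$. By assumption,
$\xi$ commutes with the involution.

We claim that $\varphi(\xi(P))=0$ for every monomial $P$. In each term of
$\xi(P)$, apply \eqref{eq:SD} to the newly inserted semicircular letter. This
gives a sum indexed by $r$ and by the choice of one letter $z$ and one letter
$s$ of $P$. For such a choice, write $P$ cyclically as $zP_1sP_2$.
Differentiating this $z$ contributes $\varphi(B_rP_1)\varphi(P_2A_r)$, while
differentiating this $s$ contributes $-\varphi(P_1B_r)\varphi(A_rP_2)$. The two
contributions cancel, which proves the claim.

The derivation $\xi$ preserves the number $\nu$ of semicircular letters in a
monomial $P$. Hence
$\norm{\xi^k(P)}_\infty\le C_P\big(\nu\sum\norm{A_r}_\infty\norm{B_r}_\infty\big)^k$,
and the series $\rho_h(P)=\sum_kh^k\xi^k(P)/k!$ converges in norm. By the
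Leibniz rule, $\rho_h$ is a $*$-homomorphism from the formal polynomials to
$W^*(\mathscr D,s,z)$ that fixes $\mathscr D$. By the claim,
$\varphi(\rho_h(P))=\varphi(P)$. It suffices to take $z(h)=\rho_h(z)$ and
$s(h)=\rho_h(s)$.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $Y$ be a tuple of self-adjoint elements of $\mathscr B$, and let
$X(\theta)$ and $v_\theta$, $\theta\in[0,T]$, be uniformly bounded self-adjoint
elements of $\mathscr B$. Assume that there are self-adjoint
$\widehat X(\theta,h)\in\mathscr B$ satisfying \eqref{eq:step} whenever
$0\le\theta<\theta+h\le T$. Let $E_\theta$ be the conditional expectation onto
$W^*(X(\theta),Y)$. If an algebra $\mathscr M$ contains $(Z,Y')$ with the law
of $(X(0),Y)$, then some extension of $\mathscr M$ contains a self-adjoint $Z'$
such that
\[
(Z',Y')\eqlaw(X(T),Y),\qquad
\norm{Z'-Z}_q\le T\sup_\theta\norm{E_\theta(v_\theta)}_q
\quad\text{for }q\in\{2,\infty\}.
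\]
\end{lemma}

\begin{proof}
Fix an integer $M\ge1$, and set $h=T/M$, $\mathscr M_0=\mathscr M$ and $Z_0=Z$.
Suppose that $k<M$, that $Z_k\in\mathscr M_k$, and that
$(Z_k,Y')\eqlaw(X(kh),Y)$. By \eqref{eq:amalg}, there are an extension
$\mathscr M_{k+1}$ of $\mathscr M_k$ and an embedding
$\pi_k\colon\mathscr B\to\mathscr M_{k+1}$ with
\[
\pi_k(X(kh))=Z_k,\qquad\pi_k(Y)=Y',\qquad
E_{\mathscr M_k}\circ\pi_k=\pi_k\circ E_{kh}.
\]
Put $Z_{k+1}=\pi_k(\widehat X(kh,h))$. By \eqref{eq:step},
$(Z_{k+1},Y')\eqlaw(X((k+1)h),Y)$, and the construction continues.

Summing the increments, we get
\[
Z_M-Z=D_M+h\sum_{k<M}\pi_k\big(v_{kh}-E_{kh}(v_{kh})\big)+O(Mh^2),
\]
where $D_M=h\sum_{k<M}\pi_k(E_{kh}(v_{kh}))$ and the remainder is measured in
operator norm. The $k$-th term of the displayed sum belongs to
$\mathscr M_{k+1}$ and is orthogonal to $\mathscr M_k$. These terms are
therefore mutually orthogonal, and
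\[
\norm{Z_M-Z-D_M}_2=O(M^{-1/2}),\qquad
\norm{D_M}_q\le T\sup_\theta\norm{E_\theta(v_\theta)}_q .
\]
Carry out this construction for every $M$, and form the tracial ultraproduct of
the final algebras along a non-principal ultrafilter. It contains $\mathscr M$
as the constant sequences. Since $\norm{Z_M}_\infty=\norm{X(T)}_\infty$, the
sequence $(Z_M)_M$ defines a self-adjoint element $Z'$, and $(Z',Y')$ has the
law of $(X(T),Y)$. Finally, $Z'-Z$ is represented by the bounded sequence
$(D_M)_M$, which gives both norm estimates.
\end{proof}

\end{document}
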